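\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dconv}{\stackrel{d}{\longrightarrow}}
\newcommand{\pconv}{\stackrel{P}{\longrightarrow}}

\begin{document}

\title{\bf Asymptotic Inference for AR(1) Panel Data\\ under Minimal Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} In the panel AR(1) model with $N$ individuals and $T$ periods, the least squares estimator is asymptotically normal for stationary, unit and explosive roots when the innovations have finite variance. We ask whether the second moment is the true boundary of this theory, and find that the answer involves the shape of the panel. For centred innovations in the domain of attraction of the normal law, we prove asymptotic normality as $N\to\infty$, uniformly over all $T\ge2$ and all real coefficients. The variance is the classical one times an explicit factor in $(0,1]$, which depends on how $N$ compares with the memory of the process. For Student $t_2$ innovations and $N=T$, the Levin--Lin limit $N(0,2)$ becomes $N(0,7/4)$. The $t$-statistic clustered by individual remains uniformly asymptotically standard normal. Among all innovation laws, the classical limit holds as $N,T\to\infty$ exactly for the centred laws whose truncated second moment satisfies $\ell(x^2)\sim\ell(x)$. When individual intercepts are estimated, finite variance is no longer enough. The classical unit root limit then holds if and only if $E[\min(\ep^4,NT^2)]=o(T)$, which for $N=T$ puts the boundary at tail exponent $8/3$.

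\section{Introduction}

For a single autoregressive series $y_t=\rho y_{t-1}+\ep_t$, the limit law of the least squares estimator (LSE) depends on where $\rho$ lies. It is normal for $|\rho|<1$ (Mann and Wald, 1943) and a Wiener functional at and near $\rho=1$ (White, 1958; Chan and Wei, 1987). It is Cauchy for mildly explosive roots (Phillips and Magdalinos, 2007) and for explosive roots with Gaussian errors (Anderson, 1959).

Pooling independent series removes these differences. Consider the model
\begin{equation}\label{model}
y_{it}=\rho y_{i,t-1}+\ep_{it},\qquad y_{i0}=0,\qquad t=1,\dots,T,\quad i=1,\dots,N,
\end{equation}
where $T\ge2$ and the $\ep_{it}$ are i.i.d.\ copies of a variable $\ep$ with $P(\ep\ne0)>0$. The LSE satisfies
\[
\hat\rho-\rho=\frac{\sum_iA_i}{\sum_iB_i},\qquad A_i=\sum_{t=1}^Ty_{i,t-1}\ep_{it},\qquad B_i=\sum_{t=1}^Ty_{i,t-1}^2 .
\]
For $\rho=1$, $E\ep=0$ and $E|\ep|^{2+\lambda}<\infty$ with some $\lambda>0$, Levin and Lin (1992) proved that
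\begin{equation}\label{LL}
\sqrt N\,T(\hat\rho-1)\dconv N(0,2),\qquad N,T\to\infty .
\end{equation}
Shen and Pang (2016) lowered the moment assumption to $E\ep^2<\infty$ and obtained normal limits in all the other regimes. Apart from one constant (see Remark \ref{const}), their limits can be written together as
\begin{equation}\label{Z}
Z:=\sqrt{NI}\,(\hat\rho-\rho)\dconv N(0,1),\qquad I=\sum_{1\le s<t\le T}\rho^{2(t-1-s)} .
\end{equation}

The variance of $\ep$ does not appear in $Z$, so one may hope to dispense with it. Put $\ell(x)=E[\ep^2\one\{|\ep|\le x\}]$. The natural condition is that $\ep$ be centred and in the domain of attraction of the normal law, that is,
\begin{equation}\tag{D}
E\ep=0\quad\text{and}\quad \ell\text{ is slowly varying at infinity.}
\end{equation}
This is the exact condition for Student's statistic to be asymptotically standard normal (Gin\'e, G\"otze and Mason, 1997). Partial sums of dependent sequences at this boundary are treated by Peligrad and Sang (2013) and Matsui and Mikosch (2025), and single AR(1) series by Huang, Pang and Weng (2014) and Liu and Liu (2018). Under (D), Donsker's theorem survives (Cs\"org\H{o}, Szyszkowicz and Wang, 2003), so letting first $T\to\infty$ and then $N\to\infty$ still gives \eqref{LL}. However, as Phillips and Moon (1999) explain, such a sequential limit need not be a joint limit.

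The difficulty is that $A_i$ is made of products of innovations. Maller (1981) showed that a product of independent variables in the normal domain of attraction stays in that domain. Davis and Resnick (1985) obtained normal limits for the sample correlations of a stationary moving average at this boundary, with a norming built from the product. These two papers are the closest precedents of ours, and the idea of norming through the product is theirs. They concern neither panels nor roots near or beyond one.

This paper answers the following question: which innovation laws give \eqref{Z}, and what replaces it for the other laws satisfying (D)? The estimator turns out to be asymptotically normal under (D) for every $T$ and $\rho$, with a variance that depends on the shape of the panel. For instance, with Student $t_2$ innovations and $\rho=1$,
\begin{equation}\label{t2}
\sqrt N\,T(\hat\rho-1)\dconv N(0,2-\lambda^2)\qquad\text{if }N,T\to\infty\text{ and }\frac{\log N}{\log (NT)}\to\lambda .
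\end{equation}
Every variance between $1$ and $2$ occurs, and there is no joint limit. We are not aware of an earlier result of this kind.

Section 2 proves the uniform limit theorem and characterizes the laws for which \eqref{Z} holds. Section 3 evaluates the variance in each regime, and then finds the exact moment condition at the unit root when individual intercepts are estimated.

\section{Asymptotics for the LSE of $\rho$ without finite variance}

We write $\ep'$ for an independent copy of $\ep$ and $E[X;F]$ for $E[X\one_F]$. Constants $C$ do not depend on $N,T,\rho$. We take $0^0=1$, and set a statistic equal to zero when its denominator vanishes. Let
\[
r=\min(|\rho|,|\rho|^{-1}),\qquad m=\sum_{j=0}^{T-2}r^{2j},\qquad a=\max(1,|\rho|^{T-2}),\qquad n=\frac{NI}{a^2m}.
\]
Here $m$ measures the memory of the process and $n$ counts the innovations that matter. Lemma \ref{weights} shows that $n$ is of order $NT$ if $|\rho|\le1$, and of order $Nm$ if $|\rho|>1$. Define
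\[
G(x,u)=E\big[\ep^2\ep'^2;\ |\ep|\le x,\ |\ep'|\le x,\ |\ep\ep'|\le u\big],
\]
\[
b=\sup\{x\ge0:x^2\le n\ell(x)\},\qquad z=\sup\{u\ge0:u^2\le nmG(b,u)\},\qquad \kappa=\frac{G(b,z)}{\ell(b)^2}.
\]
Since $\ell$ and $G$ are monotone, the suprema satisfy
\begin{equation}\label{bz}
b^2=n\ell(b),\qquad z^2=nmG(b,z)=\kappa b^4m/n .
\end{equation}
As $n\ge N$ and $m\ge1$, both $b$ and $z$ tend to infinity with $N$, uniformly in $T$ and $\rho$. In particular $0<\kappa\le1$ for large $N$. Finally, the $t$-statistic clustered by individual (Arellano, 1987) is
\[
t_c=\frac{(\hat\rho-\rho)\sum_iB_i}{(\sum_i\hat A_i^2)^{1/2}},\qquad \hat A_i=\sum_{t=1}^Ty_{i,t-1}(y_{it}-\hat\rho y_{i,t-1}).
\]

\begin{theorem}\label{main}
Assume (D), and let $\Phi$ be the standard normal distribution function. As $N\to\infty$,
\[
\sup_{T\ge2,\ \rho\in\mathbb R}\ \sup_x\big|P(Z/\sqrt\kappa\le x)-\Phi(x)\big|\to0,\qquad
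\sup_{T\ge2,\ \rho\in\mathbb R}\ \sup_x\big|P(t_c\le x)-\Phi(x)\big|\to0 .
\]
\end{theorem}

\begin{remark}\label{xi}
If $\xi,\xi'$ are independent with distribution function $\ell(x)/\ell(b)$ on $[0,b]$, then $\kappa=P(\xi\xi'\le z)$. The deficit $1-\kappa$ is the share of the classical variance carried by products too large to be seen in the sample. Since $\kappa\le1$, tests based on \eqref{Z} are asymptotically conservative under (D). Intervals based on $t_c$ have the correct asymptotic coverage and need no knowledge of $\ell$ or of the regime.
\end{remark}

The proof uses three lemmas. For $s<t$ put $\alpha_{st}=\alpha_{ts}=\rho^{t-1-s}/a$, and let $v_s=\max_{t\ne s}|\alpha_{st}|\in(0,1]$. Then
\[
A_i/a=\sum_{s<t}\alpha_{st}\ep_{is}\ep_{it},\qquad N\sum_{s<t}\alpha_{st}^2=nm .
\]

\begin{lemma}\label{weights}
We have $NT/2\le n\le NT$ if $|\rho|\le1$, and $Nm/2\le n\le Nm$ if $|\rho|>1$. In all cases $n\ge N$, $Nm\le2n$, and
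\[
\sum_{t\ne s}|\alpha_{st}|\le4mv_s,\qquad N\sum_sv_s\le8n,\qquad N\sum_{s<t}|\alpha_{st}|\le16nm .
\]
\end{lemma}

\begin{proof}
We have $a^2m=\sum_{j=0}^{T-2}\rho^{2j}\le I$, so $n\ge N$. For fixed $s$, the numbers $|\alpha_{st}|$ with $t>s$ form a geometric progression of ratio $r$, read from its largest term. So do those with $t<s$. Since $\sum_{j=0}^{T-2}r^j\le2m$, the first displayed bound follows.

If $|\rho|\le1$, then $v_s=1$, $m\le T$ and $I=\sum_{j=0}^{T-2}(T-1-j)\rho^{2j}$. Both factors in this sum are nonincreasing in $j$, and the first has average $T/2$. Hence $Tm/2\le I\le Tm$.

If $|\rho|>1$, then $|\alpha_{st}|=r^{(s-1)+(T-t)}$ for $s<t$. Thus $v_s=r^{\min(s-1,T-s)}$ and $\sum_sv_s\le4m$. Also $nm/N$ is the sum of $r^{2(j+k)}$ over the triangle $j,k\ge0$, $j+k\le T-2$. The sum over the square $0\le j,k\le T-2$ is $m^2$, and the reflection $(j,k)\mapsto(T-2-j,T-2-k)$ shows that the triangle carries at least half of it. The remaining bounds follow in both cases.
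\end{proof}

The next lemma contains a two-parameter form of Maller's theorem.

\begin{lemma}\label{G}
Under (D), $G(2x,2u)/G(x,u)\to1$ as $\min(x,u)\to\infty$. Moreover, there is $c_0>0$ such that $c_0b\le z\le b^2\sqrt{2/N}$ for all large $N$ and all $T,\rho$.
\end{lemma}

\begin{proof}
Put $\zeta=\min(x,u/|\ep'|)$. Take a pair with $|\ep'|\le|\ep|$ that is counted in $G(2x,2u)$ but not in $G(x,u)$. It satisfies $\zeta<|\ep|\le2\zeta$. It also satisfies $|\ep'|\le\sqrt{2u}$, so $\zeta\ge\min(x,\sqrt{u/2})\to\infty$. By symmetry and slow variation,
\[
G(2x,2u)-G(x,u)\le o(1)\,E\big[\ep'^2\ell(2\zeta);|\ep'|\le2x\big]=o(1)\,G(2x,2u).
\]
Next fix $x_0$ with $\ell(x_0)>0$, and put $c_0^2=\ell(x_0)/2$. For large $b$,
\[
G(b,c_0b)\ge\ell(x_0)\,\ell(\min(b,c_0b/x_0))\ge c_0^2\ell(b).
\]
So $nmG(b,c_0b)\ge(c_0b)^2$, which gives $z\ge c_0b$. The upper bound follows from \eqref{bz} and $m/n\le2/N$.
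\end{proof}

The third lemma is a standard estimate for degenerate forms; compare de Jong (1987).

\begin{lemma}\label{four}
Let $\ep_1,\dots,\ep_T$ be independent, and let $h_{st}=h_{ts}$ be a function of $(\ep_s,\ep_t)$ with $E[h_{st}|\ep_s]=E[h_{st}|\ep_t]=0$. Put $V=\sum_{s<t}Eh_{st}^2$. If $h_{st}^2\le\Lambda$ and $\sum_{t\ne s}E[h_{st}^2|\ep_s]\le\Lambda$ for all indices, then
\[
E\Big(\sum_{s<t}h_{st}\Big)^2=V,\qquad E\Big(\sum_{s<t}h_{st}\Big)^4\le C(V^2+\Lambda V).
\]
\end{lemma}

\begin{proof}
Regard pairs as edges. A product of the $h_e$ has mean zero if some vertex occurs only once, which proves the first identity. The surviving products of four factors are two doubled edges (possibly equal), a triangle with one edge doubled, and a four-cycle. For the last two, use
\[
2h_{12}^2|h_{13}h_{23}|\le h_{12}^2(h_{13}^2+h_{23}^2),\qquad 2|h_{12}h_{23}h_{34}h_{41}|\le h_{12}^2h_{34}^2+h_{23}^2h_{41}^2 .
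\]
The fourth moment is therefore at most $C\sum_{e,f}E[h_e^2h_f^2]$. Disjoint edges contribute at most $V^2$ to this sum, and equal edges at most $\Lambda V$. Adjacent edges contribute at most $2\Lambda V$, by conditioning on the common vertex.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By P\'olya's theorem, it suffices to prove convergence in distribution along arbitrary sequences $T=T_N$, $\rho=\rho_N$. All $o(1)$ terms below are uniform in $s$ and $t$, and pairs with $\alpha_{st}=0$ are omitted.

\emph{Step 1: the truncation levels.} Under (D),
\[
x^2P(|\ep|>x)+xE[|\ep|;|\ep|>x]=o(\ell(x))
\]
(Cs\"org\H{o}, Szyszkowicz and Wang, 2003, Lemma 1). Put $b_1=\delta^2b$ and $z_1=\delta z$. By this fact and Lemma \ref{G}, we can let $\delta\to0$ so slowly that $\delta^3\ge\sqrt{2/N}$, $\ell(b_1)\sim\ell(b)$, $G(b_1,z_1)\sim G(b,z)$, and
\begin{equation}\label{eta}
x^2P(|\ep|>x)\le\eta\ell(x),\qquad x\big|E[\ep;|\ep|\le x]\big|\le\eta\ell(x),\qquad G(2x,2u)\le(1+\eta)G(x,u)
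\end{equation}
for all $x\ge b_1$ and $u\ge z_1$, with some $\eta=o(\delta^4)$.

Let $p=z_1/b_1$. Lemma \ref{G} gives $c_0/\delta\le p\le b_1$, so $p\to\infty$. Iterate the doubling bounds for $\ell$ and $G$, using $(1+h)^k\le1+2^kh$ for $0\le h\le1$. Uniformly in $\lambda\ge1$ and $x\ge p$, this gives
\begin{equation}\label{potter}
\ell(\lambda x)\le(1+o(1)\lambda)\ell(x)\le2\lambda\ell(x),\qquad G(\lambda b_1,\lambda z_1)\le(1+o(1)\lambda)G(b_1,z_1).
\end{equation}
Also $z^2\ge nmG(b_1,z_1)\ge nm\ell(b_1)\ell(p)$. Hence, for large $N$,
\begin{equation}\label{key}
b^2m\ell(p)\le2z^2,\qquad m\ell(b)\le2(b/p)m\ell(p)\le4\delta z .
\end{equation}

Set $x_s=b_1/v_s$, and write
\[
\bar\ep_{is}=\ep_{is}\one\{|\ep_{is}|\le x_s\}=X_{is}+\mu_s,\qquad EX_{is}=0,\qquad \mu=\max_s|\mu_s| .
\]
By \eqref{potter}, $\ell(x_s)\le2\ell(b)/v_s$. So \eqref{eta} and Lemma \ref{weights} give
\begin{equation}\label{mu}
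N\sum_sP(|\ep|>x_s)\le16\eta/\delta^4\to0,\qquad n\mu^2\le4n\eta^2\ell(b)^2/b_1^2=o(\ell(b)).
\end{equation}
We may therefore replace every $\ep_{is}$ by $\bar\ep_{is}$. The index $i$ is dropped in calculations for one individual.

\emph{Step 2: the numerator.} Write $\alpha_{st}\bar\ep_s\bar\ep_t=g_{st}+f_{st}$, where
\[
g_{st}=\alpha_{st}\bar\ep_s\bar\ep_t\,\one\{|\alpha_{st}\bar\ep_s\bar\ep_t|\le z_1\}.
\]
For a function $g$ of $(\ep_s,\ep_t)$, let $\pi g=g-E[g|\ep_s]-E[g|\ep_t]+Eg$ be its Hoeffding projection. Then $\alpha_{st}X_sX_t=\pi g_{st}+\pi f_{st}$, and so $A/a=H+F+L$ with
\[
H=\sum_{s<t}\pi g_{st},\qquad F=\sum_{s<t}\pi f_{st},\qquad L=\sum_sX_s\sum_{t\ne s}\alpha_{st}\mu_t+\sum_{s<t}\alpha_{st}\mu_s\mu_t .
\]

For $L$, Lemma \ref{weights}, \eqref{key} and \eqref{mu} give
\[
N|EL|\le16nm\mu^2=o(z),\qquad N\Var L\le N\sum_s(4mv_s\mu)^2\frac{2\ell(b)}{v_s}\le Cm^2n\mu^2\ell(b)=o(z^2).
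\]
Thus $\sum_iL_i=o_P(z)$ and $\sum_iL_i^2=o_P(z^2)$.

For $F$, fix $s<t$, and put $\lambda=1/|\alpha_{st}|$ and $G_k=G(2^k\lambda b_1,2^k\lambda z_1)$. Note that $x_s,x_t\le\lambda b_1$. A pair with $2^kz_1<|\alpha_{st}\bar\ep_s\bar\ep_t|\le2^{k+1}z_1$ is counted in $G_{k+1}$ but not in $G_k$. By \eqref{eta} and \eqref{potter},
\[
E|f_{st}|\le\alpha_{st}^2\sum_{k\ge0}\frac{G_{k+1}-G_k}{2^kz_1}\le\frac{\eta\alpha_{st}^2G_0}{z_1}\sum_{k\ge0}\Big(\frac{1+\eta}2\Big)^k\le\frac{C\eta|\alpha_{st}|G(b,z)}{z_1}.
\]
As $E|\pi f_{st}|\le4E|f_{st}|$, summation gives $NE|F|\le C\eta z/\delta$. Thus $\sum_i|F_i|=o_P(z)$.

For $H$, we first have
\[
\alpha_{st}^2G(b_1,z_1)\le Eg_{st}^2\le\alpha_{st}^2G_0\le\big(\alpha_{st}^2+o(1)|\alpha_{st}|\big)G(b_1,z_1),
\]
so $N\sum_{s<t}Eg_{st}^2\sim z^2$. Given $\ep_s$, the variable $g_{st}$ is a multiple of $\ep_t$ truncated at the level $\min(x_t,z_1/|\alpha_{st}\bar\ep_s|)$. This level is at least $p$, because $|\alpha_{st}\bar\ep_s|\le b_1$. Since $E\ep=0$ and $p\to\infty$, it follows that $E[g_{st}|\ep_s]^2\le o(1)E[g_{st}^2|\ep_s]$, and likewise with $s$ and $t$ exchanged. Hence $E(\pi g_{st})^2\sim Eg_{st}^2$ and $NEH^2\sim z^2$.

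Next put $q=|\alpha_{st}\bar\ep_s|/b_1$, so that $q\le|\alpha_{st}|/v_s\le1$. If $q>0$, then
\[
E[g_{st}^2|\ep_s]\le b_1^2q^2\ell(p/q)\le2b_1^2q\,\ell(p).
\]
By Lemma \ref{weights} and \eqref{key},
\[
\sum_{t\ne s}E[g_{st}^2|\ep_s]\le8b_1^2m\ell(p)\le16\delta^4z^2 .
\]
Moreover $E[(\pi g_{st})^2|\ep_s]\le2E[g_{st}^2|\ep_s]+2Eg_{st}^2$ and $|\pi g_{st}|\le4\delta z$. Lemma \ref{four} therefore applies with $\Lambda=C\delta^2z^2$, and gives $NEH^4\le C(N^{-1}+\delta^2)z^4$.

Lyapunov's theorem now yields $\sum_iH_i/z\dconv N(0,1)$, and Chebyshev's inequality yields $\sum_iH_i^2/z^2\pconv1$. With the bounds on $F$ and $L$,
\begin{equation}\label{num}
\frac{\sum_iA_i}{az}\dconv N(0,1),\qquad \frac{\sum_iA_i^2}{a^2z^2}\pconv1 .
\end{equation}

\emph{Step 3: the denominator.} Let $e_s=(\alpha_{st}\one\{t>s\})_{t\le T}\in\mathbb R^T$. Then $B/a^2=\|\sum_s\bar\ep_se_s\|^2$. The means contribute
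\begin{equation}\label{means}
N\Big\|\sum_s\mu_se_s\Big\|^2\le N\sum_t(4mv_t\mu)^2\le Cm^2n\mu^2=o(nm\ell(b)).
\end{equation}
Put $B^*=\|\sum_sX_se_s\|^2$. By \eqref{potter},
\[
\ell(b_1)-\mu^2\le EX_s^2\le\big(1+o(1)/|\alpha_{st}|\big)\ell(b_1),
\]
so $NEB^*=N\sum_{s<t}\alpha_{st}^2EX_s^2\sim nm\ell(b)$. Also $\|X_se_s\|^2\le4x_s^2\cdot4mv_s^2=16\delta^4nm\ell(b)$. Independent centred vectors $Y_s$ satisfy
\begin{equation}\label{vec}
E\Big\|\sum_sY_s\Big\|^4\le3\Big(\sum_sE\|Y_s\|^2\Big)^2+\sum_sE\|Y_s\|^4 .
\end{equation}
Hence $NE(B^*)^2\le C(N^{-1}+\delta^4)(nm\ell(b))^2$. By the Chebyshev and Markov inequalities, \eqref{means} and the triangle inequality,
\begin{equation}\label{den}
\frac{\sum_iB_i}{NI\ell(b)}\pconv1,\qquad \frac{\sum_iB_i^2}{(\sum_iB_i)^2}\pconv0 .
\end{equation}

\emph{Step 4: conclusion.} Since $az=\sqrt{NI\kappa}\,\ell(b)$, \eqref{num} and \eqref{den} give $Z/\sqrt\kappa\dconv N(0,1)$. Finally, $\hat A_i=A_i-(\hat\rho-\rho)B_i$ and
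\[
(\hat\rho-\rho)^2\sum_iB_i^2=\Big(\sum_iA_i\Big)^2\frac{\sum_iB_i^2}{(\sum_iB_i)^2}=o_P(a^2z^2).
\]
So $\sum_i\hat A_i^2/(az)^2\pconv1$, and $t_c\dconv N(0,1)$.
\end{proof}

We now determine when the classical limit \eqref{Z} is correct.

\begin{theorem}\label{iff}
(1) Assume (D). Along any sequence of triples $(N,T,\rho)$ with $N\to\infty$, we have $Z\dconv N(0,1)$ if and only if
\[
\ell\big(b\,(m/n)^{1/4}\big)\sim\ell(b).
\]
(2) For an arbitrary innovation law, the following are equivalent.
\begin{itemize}
\item[(a)] For some real sequence $\rho=\rho_T$, $Z\dconv N(0,1)$ as $\min(N,T)\to\infty$.
\item[(b)] $Z\dconv N(0,1)$ as $N\to\infty$, uniformly in $T\ge2$ and $\rho\in\mathbb R$.
\item[(c)] $\ep$ is integrable, $E\ep=0$, and $\ell(x^2)\sim\ell(x)$ as $x\to\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
At the unit root, the criterion in (1) reads $\ell(bN^{-1/4})\sim\ell(b)$, with $b^2=NT\ell(b)/2$. Condition (c) lies strictly between finite variance and (D). A centred law with $P(|\ep|>x)\sim x^{-2}/\log x$ has $\ell(x)\sim2\log\log x$ and satisfies (c). Student's $t_2$ law has $\ell(x)\sim2\log x$, and satisfies (D) but not (c).
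\end{remark}

\begin{proof}
(1) By Theorem \ref{main}, $Z\dconv N(0,1)$ if and only if $\kappa\to1$. Put $b_*=b(m/n)^{1/4}$ and $\omega=\ell(\sqrt z)/\ell(b)$. By \eqref{bz}, $\sqrt z\le b_*\le b$ for large $N$. Remark \ref{xi} gives
\[
\omega^2\le\kappa\le1-(1-\omega)^2 .
\]
So $\kappa\to1$ if and only if $\omega\to1$, and this implies $\ell(b_*)\sim\ell(b)$. Conversely, suppose $\ell(b_*)\sim\ell(b)$. Then
\[
nmG(b,b_*^2/4)\ge nm\,\ell(b_*/2)^2\sim nm\,\ell(b)^2=b_*^4 .
\]
Hence $z\ge b_*^2/4$ eventually, and $\omega\to1$.

(2) Condition (c) implies (D), and then Lemma \ref{G} gives $\omega\ge\ell(\sqrt{c_0b})/\ell(b)\to1$. Thus (c) implies (b), which clearly implies (a).

Assume (a). We first show that $\ell(x^2)\sim\ell(x)$. This is obvious when $E\ep^2<\infty$, so let $E\ep^2=\infty$. Put
\[
\Psi=\Psi(x)=E[\ep^2\wedge x^2],\qquad h=\Psi(x)/x^2,\qquad u=xh^{1/5}.
\]
As $x\to\infty$, we have $\Psi\to\infty$ and $h\to0$. We claim that $\Psi(u)\sim\Psi(x)$. If not, there is $\beta>0$ such that $\Psi(u)\le(1-\beta)\Psi(x)$ along some sequence $x\to\infty$.

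Fix $T$ and $\rho=\rho_T$ for the moment. Let $x$ run through this sequence, and take $N=\lceil T/h\rceil$. Put $\tilde\ep=\max(-x,\min(\ep,x))$, so that $E\tilde\ep^2=\Psi$. For every $k$ we have $E|\tilde\ep|\le k+\{\Psi P(|\ep|>k)\}^{1/2}$, and therefore $(E|\tilde\ep|)^2=o(\Psi)$. Define
\[
W=\frac1{\sqrt{NI}\,\Psi}\sum_i\sum_{s<t}\rho^{t-1-s}\,\tilde\ep_{is}\tilde\ep_{it}\,\one\{\min(|\ep_{is}|,|\ep_{it}|)\le u\}.
\]
Since $E[\tilde\ep^2;|\ep|>u]\ge\Psi(x)-\Psi(u)\ge\beta\Psi$, each product, with its indicator, has second moment at most $(1-\beta^2)\Psi^2$. The mixed moments of two different products of one individual are at most $\Psi(E|\tilde\ep|)^2=o(\Psi^2)$ in absolute value. Hence
\begin{equation}\label{varW}
\limsup\Var W\le1-\beta^2 .
\end{equation}
On the other hand, all the indicators in $W$ equal one with probability tending to one, because
\[
NT^2P(|\ep|>u)^2\le NT^2(\Psi(x)/u^2)^2=O(h^{1/5}).
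\]

Let $M=\max_{i,t}|\ep_{it}|$. For $s\ne t$,
\begin{equation}\label{cross}
\sum_i|\ep_{is}\ep_{it}-\tilde\ep_{is}\tilde\ep_{it}|\le M\sum_i\big(|\ep_{it}|\one\{|\ep_{is}|>x\}+|\ep_{is}|\one\{|\ep_{it}|>x\}\big)=M\cdot O_P(1).
\end{equation}
Indeed, each of the two families of indicators has expected total at most $Nh\le T+1$, and is independent of the factors that multiply it.

The diagonal part of the quadratic form $\sum_iB_i$ is $D=\sum_i\sum_{s<T}w_s\ep_{is}^2$, where $w_s=\sum_{t>s}\rho^{2(t-1-s)}\ge1$ and $\sum_sw_s=I$. Consider the event
\[
\Omega=\{D\ge(1-T^{-1/4})NI\Psi\}\cap\{M^2\le D\}.
\]
Replacing $\ep$ by $\tilde\ep$ does not increase $D$, and gives a variable with mean $NI\Psi$ and variance at most $NI^2x^2\Psi\le(NI\Psi)^2/T$. Also, $M^2>D$ requires that $M$ be attained only in period $T$, which has probability at most $1/T$ by exchangeability. So $P(\Omega^c)\le T^{-1/2}+T^{-1}$.

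We have $\sum_i|\tilde\ep_{is}\tilde\ep_{it}|=o_P(N\Psi)$ for $s\ne t$. Together with \eqref{cross}, this shows that $\sum_iB_i=D(1+o_P(1))$ on $\Omega$. Moreover $\sqrt NM/D\le\sqrt{N/D}\to0$ on $\Omega$. Put $\Theta=NI\Psi/\sum_iB_i$, and apply \eqref{cross} to the numerator of $Z$. We obtain
\begin{equation}\label{ZTW}
Z=\Theta W+o_P(1),\qquad 0\le\Theta\le(1-T^{-1/4})^{-1}+o_P(1)\qquad\text{on }\Omega .
\end{equation}

Now let $T\to\infty$, choosing $x$ large enough for each $T$. By \eqref{varW} and \eqref{ZTW} we can arrange that
\[
Z-\Theta W\pconv0,\qquad (\Theta-1)^+\pconv0,\qquad \Var W\le1-\beta^2/2 .
\]
Since $N\ge T$, (a) gives $Z\dconv N(0,1)$. The means $EW$ are bounded. Otherwise $W$ would tend in probability to $+\infty$ or to $-\infty$ along a subsequence, and the limit of $Z$ would have only one sign.

So $(Z,W,\Theta)$ has a subsequential limit $(Z_*,W_*,\Theta_*)$. It satisfies $Z_*=\Theta_*W_*$ and $0\le\Theta_*\le1$, and $\Var W_*\le1-\beta^2/2$ by Fatou's lemma. As $Z_*$ is standard normal,
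\[
1=EZ_*^2\le E[Z_*W_*]=\operatorname{Cov}(Z_*,W_*)\le(1-\beta^2/2)^{1/2}.
\]
This contradiction proves the claim.

Since $u/x\to0$, the claim shows that $\Psi$ is slowly varying. Hence $u\le x^{2/3}$ for large $x$, and $\Psi(x^{2/3})\sim\Psi(x)$. Applying this twice gives $\Psi(\sqrt x)\sim\Psi(x)$. Also $3x^2P(|\ep|>2x)\le\Psi(2x)-\Psi(x)=o(\Psi(x))$, so $\Psi\sim\ell$. This proves that $\ell(x^2)\sim\ell(x)$, and in particular $E|\ep|^q<\infty$ for $0<q<2$.

It remains to show that $E\ep=0$. Fix an even $T$. We have $EA_1=J(E\ep)^2$, where
\[
J=\sum_{s<t}\rho^{t-1-s}=\frac{\rho^T-1-T(\rho-1)}{(\rho-1)^2}>0
\]
by strict convexity of $\rho^T$; for $\rho=1$, $J=T(T-1)/2$. Since $EB_1^{4/5}<\infty$, the Marcinkiewicz--Zygmund law gives $\sum_iB_i=o(N^{5/4})$ almost surely. If $E\ep\ne0$, it follows that $Z\to\infty$ almost surely as $N\to\infty$. This holds for every even $T$, contradicting (a).
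\end{proof}

\section{Applications}

We first evaluate $\kappa$ for laws that satisfy (D) but not (c). Suppose that, for some $\gamma>0$,
\begin{equation}\label{rv}
E\ep=0\quad\text{and}\quad \ell(x^s)/\ell(x)\to s^\gamma\quad\text{as }x\to\infty,\text{ for every }s>0 .
\end{equation}
This implies (D). It holds for centred laws with $P(|\ep|>x)\sim Cx^{-2}(\log x)^{\gamma-1}$. The case $\gamma=1$ includes Student's $t_2$ law and the centred Pareto law of index two. For independent uniform variables $U,U'$ on $[0,1]$, put
\[
\kappa_\gamma(\theta)=P\big(U^{1/\gamma}+U'^{1/\gamma}\le1+\theta\big),\qquad 0\le\theta\le1 .
\]
Direct integration gives
\[
\kappa_\gamma(0)=\frac{\Gamma(1+\gamma)^2}{\Gamma(1+2\gamma)},\qquad \kappa_\gamma(1)=1,\qquad \kappa_1(\theta)=1-\frac{(1-\theta)^2}2 .
\]

\begin{lemma}\label{kappa}
Assume \eqref{rv}. If $N\to\infty$ and $\log m/\log n\to\theta$, then $\kappa\to\kappa_\gamma(\theta)$.
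\end{lemma}

\begin{proof}
By \eqref{bz} and slow variation, $\log b\sim\frac12\log n$. The quantity $G(b,z)$ is bounded away from zero and is at most $\ell(b)^2=n^{o(1)}$. Hence $\log z/\log b\to1+\theta$. With $\xi$ as in Remark \ref{xi},
\[
P(\log\xi/\log b\le s)=\ell(b^s)/\ell(b)\to s^\gamma,\qquad 0<s\le1 .
\]
So $\log(\xi\xi')/\log b\dconv U^{1/\gamma}+U'^{1/\gamma}$. This limit has a continuous law, and $\kappa=P(\xi\xi'\le z)$.
\end{proof}

\begin{theorem}\label{regimes}
Assume \eqref{rv}, and let $N,T\to\infty$. Let $c$ be a constant, and let $k_T\to\infty$ with $k_T=o(T)$.

\smallskip\noindent(1) If $|\rho|<1$ is fixed, then
\[
\sqrt{NT}\,(\hat\rho-\rho)\dconv N\big(0,(1-\rho^2)\kappa_\gamma(0)\big).
\]
(2) If $|\rho|>1$ is fixed, then
\[
\sqrt N\,|\rho|^T(\hat\rho-\rho)\dconv N\big(0,(\rho^2-1)^2\kappa_\gamma(0)\big).
\]
(3) If $\rho=1-c/T$ and $\log T/\log(NT)\to\theta$, then
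\[
\sqrt N\,T(\hat\rho-\rho)\dconv N\Big(0,\frac{4c^2}{2c-1+e^{-2c}}\,\kappa_\gamma(\theta)\Big),
\]
where the fraction is read as $2$ when $c=0$.

\smallskip\noindent(4) If $\rho=1-c/k_T$ with $c>0$, and $\log k_T/\log(NT)\to\theta$, then
\[
\sqrt{NTk_T}\,(\hat\rho-\rho)\dconv N\big(0,2c\,\kappa_\gamma(\theta)\big).
\]
(5) If $\rho=1-c/k_T$ with $c<0$, and $\log k_T/\log(Nk_T)\to\theta$, then
\[
\sqrt N\,k_T\rho^T(\hat\rho-\rho)\dconv N\big(0,4c^2\kappa_\gamma(\theta)\big).
\]
\end{theorem}

\begin{proof}
We have $I=\{\rho^{2T}-1-T(\rho^2-1)\}/(\rho^2-1)^2$ for $|\rho|\ne1$, and $I=T(T-1)/2$ for $\rho=1$. In the five cases, $I$ is asymptotic to
\[
\frac T{1-\rho^2},\qquad \frac{\rho^{2T}}{(\rho^2-1)^2},\qquad \frac{2c-1+e^{-2c}}{4c^2}\,T^2,\qquad \frac{Tk_T}{2c},\qquad \frac{k_T^2\rho^{2T}}{4c^2}.
\]
By Lemma \ref{weights}, the pair $(m,n)$ has order $(1,NT)$, $(1,N)$, $(T,NT)$, $(k_T,NT)$ and $(k_T,Nk_T)$ respectively. Now apply Theorem \ref{main} and Lemma \ref{kappa}.
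\end{proof}

\begin{remark}
Part (3) with $c=0$ and $\gamma=1$ is \eqref{t2}. Part (1) is the panel counterpart of the result of Davis and Resnick (1985). Under (D), even the rate can change. If $\ell(x)\sim\exp\sqrt{\log x}$, the proof of Lemma \ref{kappa} gives $\log\xi/\log b\pconv1$, so $\kappa\to0$ whenever $\theta<1$. Theorem \ref{main} then gives a normal limit at the faster rate $\sqrt{NI/\kappa}$.
\end{remark}

\begin{remark}\label{const}
Under condition (c), all five limits hold with $\kappa_\gamma$ replaced by $1$ and with no condition on the logarithms. They agree with those of Shen and Pang (2016), except in the explosive case. There the limiting variance of $\sqrt N\rho^{T-2}(\hat\rho-\rho)$ is $(1-\rho^{-2})^2$, rather than the value $1$ stated in their Theorem 3.2. Their approximation of the denominator omits a factor $(1-\rho^{-2})^{-1}$.
\end{remark}

In applications, an intercept is usually fitted for each individual. Let $\tilde\rho$ be the resulting LSE of $\rho$. When $\rho=1$ in \eqref{model}, the classical limit is
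\begin{equation}\label{FE}
\sqrt N\,T\Big(\tilde\rho-1+\frac3{T+1}\Big)\dconv N\Big(0,\frac{51}5\Big).
\end{equation}
It goes back to Levin and Lin (1992). The exact centring appears in Harris and Tzavalis (1999), who treat Gaussian errors and fixed $T$, while Levin, Lin and Chu (2002) work with finite fourth moments. Here the assumption cannot be lowered to finite variance, and the number of moments needed depends on the shape of the panel.

\begin{theorem}\label{within}
Let $\rho=1$, $E\ep=0$ and $E\ep^2=1$. Along any sequence with $N,T\to\infty$, the limit \eqref{FE} holds if and only if
\begin{equation}\label{FEcond}
E\big[\min(\ep^4,NT^2)\big]=o(T).
\end{equation}
In particular, it holds along all such sequences if and only if $E\ep^4<\infty$. For $\nu>0$, it holds along $T=\lfloor N^\nu\rfloor$ if and only if
\[
x^{4(1+\nu)/(1+2\nu)}P(|\ep|>x)\to0,\qquad x\to\infty .
\]
\end{theorem}

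\begin{proof}
Put $K=\sqrt NT$, $\bar y_i=T^{-1}\sum_ty_{i,t-1}$ and
\[
D_i=\sum_t(y_{i,t-1}-\bar y_i)^2=\sum_{s,t}\frac{(s\wedge t)(T-s\vee t)}T\,\ep_{is}\ep_{it}.
\]
Then $\tilde\rho-1=\sum_{i,t}(y_{i,t-1}-\bar y_i)\ep_{it}/\sum_iD_i$. On expanding, the left side of \eqref{FE} becomes
\[
\frac{\sum_i(Q_i+R_i)}{\sum_iD_i/(NT^2)},\qquad Q_i=\frac1K\sum_{s<t}q_{st}\ep_{is}\ep_{it},\qquad R_i=\frac1K\sum_sd_s\ep_{is}^2,
\]
where
\[
q_{st}=\frac{s+t}T-1+\frac{6s(T-t)}{T(T+1)},\qquad d_s=\Big(1-\frac sT\Big)\Big(\frac{3s}{T+1}-1\Big).
\]
We have $|q_{st}|\le3$, $|d_s|\le1$, $\sum_sd_s=0$, and $|d_s|\ge1/2$ for $s\le T/10$. Also $ED_1=(T^2-1)/6$ and
\[
NEQ_1^2\to\iint_{u,v\ge0,\ u+v\le1}(u-v+6uv)^2\,du\,dv=\frac{17}{60}=:\sigma^2 .
\]

Replace $\ep$ by its centred truncation at a high fixed level. This changes $\sqrt NQ_1$ and $\sqrt{D_1}/T$ by an arbitrarily small amount in $L^2$, uniformly in $T$. By Lemma \ref{four} and \eqref{vec}, it makes their fourth moments bounded. So $NQ_1^2$ and $D_1/T^2$ are uniformly integrable. In particular, $\sum_iD_i/(NT^2)\pconv1/6$. As $36\sigma^2=51/5$, \eqref{FE} is equivalent to $\sum_i(Q_i+R_i)\dconv N(0,\sigma^2)$.

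Fix a real $\tau$. Since $E|R_1|\le N^{-1/2}$, Taylor's formula and uniform integrability give
\[
Ee^{\ii\tau(Q_1+R_1)}=Ee^{\ii\tau R_1}+\ii\tau E\big[Q_1e^{\ii\tau R_1}\big]-\frac{\tau^2\sigma^2}{2N}+o(N^{-1}).
\]
Because $E\ep=0$, we have uniformly in $s$
\[
\big|E[\ep e^{\ii\tau d_s\ep^2/K}]\big|\le E\big[|\ep|\min(2,|\tau|\ep^2/K)\big]=o(K^{-1/2}).
\]
By independence, it follows that $E[Q_1e^{\ii\tau R_1}]=o(T^2/K^2)=o(N^{-1})$. Since $Ee^{\ii\tau R_1}\to1$, taking $N$th powers gives
\[
Ee^{\ii\tau\sum_i(Q_i+R_i)}=(1+o(1))\,e^{-\tau^2\sigma^2/2}\,Ee^{\ii\tau\sum_iR_i}.
\]
Thus \eqref{FE} holds if and only if $\sum_iR_i\pconv0$.

Assume \eqref{FEcond}, and put $\Delta=E[\ep^4\wedge K^2]/T\to0$. Replacing each $\ep_{is}^2$ by $\ep_{is}^2\wedge K$ alters $\sum_iR_i$ with probability at most $NTP(\ep^2>K)\le\Delta$. The altered sum has mean zero, because $\sum_sd_s=0$, and variance at most $\Delta$. Hence $\sum_iR_i\pconv0$.

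Conversely, let $\sum_iR_i\pconv0$, and put $\zeta=\ep^2-\ep'^2$. Uniformly for $0\le\tau\le1$,
\[
\exp\Big(-N\sum_sE\big[1-\cos(\tau d_s\zeta/K)\big]\Big)\ge\big|Ee^{\ii\tau\sum_iR_i}\big|^2\to1 .
\]
So the exponent tends to zero uniformly. Integrate it over $\tau$, using $\int_0^1(1-\cos\tau x)\,d\tau\ge(x^2\wedge1)/C$, and keep the indices $s\le T/10$. This gives $E[\zeta^2\wedge K^2]=o(T)$. Now $P(\ep'^2\le2)\ge1/2$, and $\zeta\ge\ep^2/2$ when $\ep'^2\le2$ and $\ep^2\ge4$. Therefore
\[
E[\ep^4\wedge K^2]\le16+8E[\zeta^2\wedge K^2]=o(T),
\]
which is \eqref{FEcond}.

If $E\ep^4<\infty$, then \eqref{FEcond} always holds. If $E\ep^4=\infty$, it fails when $N$ grows fast enough. For $T=\lfloor N^\nu\rfloor$, put $\alpha=4(1+\nu)/(1+2\nu)<4$. By monotonicity, \eqref{FEcond} says that $E[\ep^4\wedge x^4]=o(x^{4-\alpha})$ as $x\to\infty$. This is equivalent to $P(|\ep|>x)=o(x^{-\alpha})$, because
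\[
x^4P(|\ep|>x)\le E[\ep^4\wedge x^4]=\int_0^x4t^3P(|\ep|>t)\,dt .\qedhere
\]
\end{proof}

\begin{remark}
The critical exponent falls from $4$ for very short panels to $2$ for very long ones, and equals $8/3$ when $N=T$. Thus in a square panel with Student $t_{5/2}$ innovations, \eqref{LL} holds and \eqref{FE} fails.
\end{remark}

\begin{thebibliography}{99}
\footnotesize

\bibitem{An} \textsc{Anderson, T. W.} (1959). On asymptotic distributions of estimates of parameters of stochastic difference equations. \textit{Ann. Math. Statist.}, \textbf{30}, 676--687.

\bibitem{Ar} \textsc{Arellano, M.} (1987). Computing robust standard errors for within-groups estimators. \textit{Oxford Bull. Econom. Statist.}, \textbf{49}, 431--434.

\bibitem{CW} \textsc{Chan, N. H. and Wei, C. Z.} (1987). Asymptotic inference for nearly nonstationary AR(1) processes. \textit{Ann. Statist.}, \textbf{15}, 1050--1063.

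\bibitem{CSW} \textsc{Cs\"org\H{o}, M., Szyszkowicz, B. and Wang, Q.} (2003). Donsker's theorem for self-normalized partial sums processes. \textit{Ann. Probab.}, \textbf{31}, 1228--1240.

\bibitem{DR} \textsc{Davis, R. and Resnick, S.} (1985). More limit theory for the sample correlation function of moving averages. \textit{Stochastic Process. Appl.}, \textbf{20}, 257--279.

\bibitem{dJ} \textsc{de Jong, P.} (1987). A central limit theorem for generalized quadratic forms. \textit{Probab. Theory Related Fields}, \textbf{75}, 261--277.

\bibitem{GGM} \textsc{Gin\'e, E., G\"otze, F. and Mason, D. M.} (1997). When is the Student $t$-statistic asymptotically standard normal? \textit{Ann. Probab.}, \textbf{25}, 1514--1531.

\bibitem{HT} \textsc{Harris, R. D. F. and Tzavalis, E.} (1999). Inference for unit roots in dynamic panels where the time dimension is fixed. \textit{J. Econometrics}, \textbf{91}, 201--226.

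\bibitem{HPW} \textsc{Huang, S.-H., Pang, T.-X. and Weng, C.} (2014). Limit theory for moderate deviations from a unit root under innovations with a possibly infinite variance. \textit{Methodol. Comput. Appl. Probab.}, \textbf{16}, 187--206.

\bibitem{LL92} \textsc{Levin, A. and Lin, C.-F.} (1992). Unit root tests in panel data: asymptotic and finite-sample properties. Working paper, University of California, San Diego.

\bibitem{LLC} \textsc{Levin, A., Lin, C.-F. and Chu, C.-S. J.} (2002). Unit root tests in panel data: asymptotic and finite-sample properties. \textit{J. Econometrics}, \textbf{108}, 1--24.

\bibitem{Liu} \textsc{Liu, Q. and Liu, X.} (2018). Limit theory for an AR(1) model with intercept and a possible infinite variance. arXiv:1802.10299.

\bibitem{Ma} \textsc{Maller, R. A.} (1981). A theorem on products of random variables, with application to regression. \textit{Austral. J. Statist.}, \textbf{23}, 177--185.

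\bibitem{MW} \textsc{Mann, H. B. and Wald, A.} (1943). On the statistical treatment of linear stochastic difference equations. \textit{Econometrica}, \textbf{11}, 173--220.

\bibitem{MM} \textsc{Matsui, M. and Mikosch, T.} (2025). The Gaussian central limit theorem for a stationary time series with infinite variance. arXiv:2503.15894.

\bibitem{PS} \textsc{Peligrad, M. and Sang, H.} (2013). Central limit theorem for linear processes with infinite variance. \textit{J. Theoret. Probab.}, \textbf{26}, 222--239.

\bibitem{PMa} \textsc{Phillips, P. C. B. and Magdalinos, T.} (2007). Limit theory for moderate deviations from a unit root. \textit{J. Econometrics}, \textbf{136}, 115--130.

\bibitem{PMo} \textsc{Phillips, P. C. B. and Moon, H. R.} (1999). Linear regression limit theory for nonstationary panel data. \textit{Econometrica}, \textbf{67}, 1057--1111.

\bibitem{SP} \textsc{Shen, J. and Pang, T.} (2016). Asymptotic inference for AR(1) penal data. arXiv:1611.04248.

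\bibitem{Wh} \textsc{White, J. S.} (1958). The limiting distribution of the serial correlation coefficient in the explosive case. \textit{Ann. Math. Statist.}, \textbf{29}, 1188--1197.

\end{thebibliography}
\end{document}
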